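# Efficiency Loss in Proportional Allocation When Some Users Bid First

Claude

*Autonomous unpublished manuscript*

## Abstract

When users bid simultaneously, proportional allocation retains 3/4 of the optimal aggregate utility on every network. On a single link, other uniform price rules bring this fraction arbitrarily close to 1. We ask how much of these guarantees survives when some users bid before others. Utilities are concave and commonly known, each user bids once, and we consider pure subgame perfect equilibria.

On a single link with two rounds, the worst case efficiency of proportional allocation is exactly $1-1/e$. This cannot be improved by keeping proportional shares and using any other continuous, strictly increasing uniform price rule. When users bid one at a time, the worst case lies between $(1-e^{-2})/2$ and $1-1/e$; for power price rules it tends to $1-1/e$ as the exponent tends to zero. With linear utilities on a single link, proportional allocation retains 3/4 under every schedule. On networks with $J$ links and two rounds, its worst case efficiency is $\Theta(1/J)$, even at the best equilibrium.

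## 1 Introduction

In Kelly's proportional allocation mechanism [1], each user of a link submits a payment, and capacity is divided in proportion to the payments. Users who take the price as given reach an efficient allocation. Johari and Tsitsiklis [2] showed that users who anticipate their own effect on the price lose at most a quarter of the optimal aggregate utility. Two reductions underlie their result: the worst utility functions are linear, and the worst network is a single link.

The constant 3/4 is optimal within a class of single price mechanisms that satisfy certain concavity conditions [3], but it can be improved outside that class. Caragiannis, Fotakis, and Skoulakis [4] keep proportional shares and set the unit price to a power $\alpha$ of the total bid. The efficiency of the Nash equilibrium then tends to 1 as $\alpha\to0$.

All of these results assume simultaneous bids. A user who commits to a bid early can anticipate more than his direct effect on the price, because he also knows how later users will respond. In this paper we measure the cost of this further anticipation. With two rounds on a single link, the worst case loss rises from $1/4$ to exactly $1/e$. Moreover, a single early bidder removes the entire benefit of changing the price rule. Both reductions of [2] also fail: linear utilities still lose at most $1/4$ on a single link, while a path of $J$ links can lose all but about $1/J$ of the optimum.

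The efficiency of subgame perfect equilibria was proposed as an object of study by Paes Leme, Syrgkanis, and Tardos [5]. With linear utilities, our single link game is a sequential lottery contest. Such contests have been studied with a leader or with two players [6, 7], and Hinnosaar [8] solves them for identical players under every schedule. To our knowledge, worst case efficiency bounds for many heterogeneous users were not known.

The closest technical precedent is the work of Markakis and Telelis [9], who obtain the constant $1-1/e$ for undominated equilibria of the sealed bid uniform price auction. The final integration in our Theorem 5 and the equal profit curve in Theorem 6 follow their analysis. Their bidders submit fixed demand schedules. Here the demand that a user faces is the equilibrium response of later users, and with many rounds it is not guaranteed to be continuous or monotone in the price. For simultaneous proportional allocation, Bayesian equilibria are treated in [10, 11], and [11] shows that incomplete information can reduce efficiency to $O(1/\sqrt J)$. Our network example needs no uncertainty.

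The paper proceeds as follows. Section 2 defines the game and shows which rates a user can secure by deviating. Section 3 proves the bound $1-1/e$ for two rounds and constructs the matching example. Section 4 treats many rounds. One constant remains undetermined there: for proportional allocation with concave users who bid one at a time, we only locate the worst case efficiency between $0.432$ and $0.633$. Section 5 treats networks, and Section 6 concludes.

## 2 Background

A link of capacity 1 is shared by $R\ge2$ users. Through Section 4 we assume that each utility function $U_r:[0,1]\to\mathbb R$ is concave and continuously differentiable, with $U_r'>0$ and $U_r(0)=0$. The benchmark is the following problem.

*SYSTEM:*
$$\text{maximize } \sum_r U_r(d_r)\quad\text{subject to } \sum_r d_r\le1,\quad \boldsymbol d\ge0 .$$

Let $\boldsymbol d^S$ be an optimal solution and $W^S$ the optimal value. The *efficiency* of an allocation with aggregate utility $W$ is $W/W^S$.

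### 2.1 Price Rules and Simultaneous Bids

A *price rule* is a continuous, strictly increasing map $P$ of $[0,\infty)$ onto itself. Given bids $w_r\ge0$, the rates, price, and payoffs are
$$d_r=\frac{w_r}{\sum_s w_s},\qquad \mu=P\Big(\sum_s w_s\Big),\qquad Q_r=U_r(d_r)-\mu d_r .$$
If all bids are zero, user $R$ receives the link for free. This convention gives a lone last bidder a best response.

The *power rules* are $P_\alpha(s)=s^\alpha$ for $0<\alpha\le1$. The rule $P_1$ is proportional allocation, and $P_\alpha$ is the mechanism of [4] after a change of variables in the bids.

**Theorem 1 ([2] for $\alpha=1$; [4] in general)** *Assume that bids are simultaneous and $P=P_\alpha$. Then the worst case efficiency of a Nash equilibrium is $(1+2\sqrt\alpha)/(1+\sqrt\alpha)^2$, and it is approached by linear utility functions.*

### 2.2 Bidding in Rounds and Subgame Perfect Equilibrium

A *schedule* is an ordered partition of the users into rounds. We number the users in the order of their rounds. The users in a round bid simultaneously, after observing all earlier bids, and they know all utility functions. By an *equilibrium* we mean a subgame perfect equilibrium in pure strategies. Strategies may depend on the whole history.

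A schedule is *simple* if every round other than the first and the last contains one user. Two round schedules are simple, and so is bidding one at a time.

The last round can be solved as in [2, 4]. For $p>0$, let $f_r(p)$ be the solution $d\in[0,1)$ of
$$U_r'(d)\,\frac{1-d}{1-d+\alpha d}=p,$$
with $f_r(p)=0$ if $U_r'(0)\le p$. The function $f_r$ is continuous, is strictly decreasing where it is positive, and tends to 1 as $p\to0$.

**Lemma 2** *Assume that $P=P_\alpha$, and let $X$ be the total bid before the last round. If $X=0$ and user $R$ is alone in that round, he bids zero. Otherwise the last round has a unique Nash equilibrium, in which its users receive $f_r(\mu)$, where $\mu>0$ solves*
$$X\mu^{-1/\alpha}+\sum_{r\text{ in the last round}}f_r(\mu)=1. \tag{1}$$
*The price is continuous and increasing in $X\ge0$. In every equilibrium of the whole game, the price is positive.*

*Proof.* The first claim is clear. In the other cases, at a Nash equilibrium every user in the last round faces a positive opposing total $B$. Indeed, a lone positive bidder would lower his bid, and if all bids were zero a user other than $R$ would gain from a small bid.

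Against $B$, a rate $d$ costs $B^\alpha d(1-d)^{-\alpha}$. This cost is convex in $d$, with derivative $\mu(1-d+\alpha d)/(1-d)$. Thus a bid is optimal if and only if $d=f_r(\mu)$.

The left side of (1) is continuous, is strictly decreasing where positive, exceeds 1 for small $\mu$, and tends to 0. Hence (1) has a unique solution. Since $f_r<1$, every user in the last round faces positive opposing bids at this solution, so it is an equilibrium. Continuity and monotonicity follow by writing $X=\mu^{1/\alpha}(1-\sum f_r(\mu))$.

Finally, a zero price requires that user $R$ be alone in the last round and that all bids be zero. User $R-1$ could then obtain a positive rate at a price below $U_{R-1}'(1)$, which is profitable. □

An equilibrium exists under $P_\alpha$ whenever every round before the last has one user. To see this, substitute the outcome of Lemma 2 for the last round. The remaining payoffs are continuous, since the total rate of the earlier users tends to zero with $X$. Bids with $P(w)>\max_rU_r'(0)$ are unprofitable, and after such a bid everyone bids zero. We may therefore apply the theorem of Harris [12]: a finite horizon game of perfect information with compact action sets and continuous payoffs has a pure subgame perfect equilibrium. For other schedules we do not claim existence, and our bounds apply to every equilibrium that exists.

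An early user might hope to lower the price by overbidding. The next lemma rules this out for simple schedules. For a history $h$, let $|h|$ be the total bid so far, and let $S(h)$ be the final total when play follows the equilibrium from $h$.

**Lemma 3** *Assume that $P=P_\alpha$ and the schedule is simple. Then every equilibrium has the following properties.*

1. *If $h$ and $\bar h$ are nonterminal histories of the same positive length and $|h|<|\bar h|$, then $S(h)\le S(\bar h)$.*
2. *In every subgame, if a user $r$ who bids in that subgame receives $d>0$ at price $\mu$, then $U_r'(d)\ge\mu$.*

*Proof.* We use backward induction, with Lemma 2 as the base case. Suppose that part 1 holds for histories of length $k\ge1$, where round $k$ is not the last. Let $r$ be a user in round $k$. Fix all other bids up to that round, and let $S(w)$ be the final total when he bids $w$. This function is nondecreasing.

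*Step 1: If $w>0$ and $S(w)\le\sigma$, then user $r$ can obtain exactly any rate $d\in(0,w/\sigma]$ at a price of at most $\sigma^\alpha$.* Some bid $w_0\in(0,w)$ gives him a rate of at most $d$. Otherwise $S(w_0)\to0$ as $w_0\to0$, so the price tends to zero and the rate of user $R$ tends to 1, a contradiction. The nondecreasing map $u\mapsto dS(u)$ therefore sends $[w_0,w]$ into itself. By Tarski's theorem it has a fixed point, which is the required bid.

*Step 2: Part 2 holds for user $r$.* Suppose his equilibrium bid yields $d>0$ at price $\mu$. By Step 1 he can obtain any smaller rate at a price of at most $\mu$. Optimality then gives $U_r'(d)\ge\mu$.

*Step 3: If $k\ge2$, part 1 holds for length $k-1$.* In this case user $r$ is alone in his round. Suppose that $X=|h|<\bar X=|\bar h|$, but $\sigma=S(h)>\bar\sigma=S(\bar h)$. Let $\mu>\bar\mu$ be the two final prices, and let $Y$ and $\bar Y$ be the totals just after user $r$ bids. The induction hypothesis gives $Y\ge\bar Y\ge\bar X$. For $\xi\in[X,\bar X]$, define
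$$d(\xi)=\frac{Y-\xi}{\sigma},\qquad G(\xi)=U_r(d(\xi))-\mu d(\xi),$$
and define $\bar d$ and $\bar G$ in the same way from $\bar Y,\bar\sigma,\bar\mu$. His equilibrium payoffs at $h$ and $\bar h$ are $G(X)$ and $\bar G(\bar X)$.

At $h$, any bid below $\bar Y-X$ leads to a final total of at most $\bar\sigma$. By Step 1, he can obtain any rate below $\bar d(X)$ at a price of at most $\bar\mu$. Hence $G(X)\ge\bar G(X)$. Also $d(X)>\bar d(X)$, since otherwise he could approach his rate $d(X)>0$ at a strictly lower price. Imitating $Y$ at $\bar h$ gives $\bar G(\bar X)\ge G(\bar X)$ in the same way; if $Y=\bar X$, this follows from bidding zero.

Since $\bar d$ decreases faster than $d$, we have $\bar d(\xi)<d(\xi)\le d(X)$ throughout the interval. By Step 2 and concavity,
$$U_r'(\bar d(\xi))-\bar\mu>U_r'(d(\xi))-\mu\ge0.$$
Therefore
$$(G-\bar G)'(\xi)=\frac{U_r'(\bar d(\xi))-\bar\mu}{\bar\sigma}-\frac{U_r'(d(\xi))-\mu}{\sigma}>0 .$$
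This gives $G(\bar X)>\bar G(\bar X)$, a contradiction. □

From now on, $d_r$, $\mu$, and $Q_r$ refer to the outcome of a fixed equilibrium. Note that $Q_r\ge0$ and $W=\mu+\sum_rQ_r$. Let $y_r$ be the total rate of the users other than $r$ who bid no later than $r$. For $t\ge\mu$, define
$$\rho(t)=(\mu/t)^{1/\alpha},\qquad \theta(t)=1-\mu/t\le1-\rho(t).$$

**Lemma 4** *Assume that $P=P_\alpha$, and that either the schedule is simple or $\alpha=1$. Fix a user $r$, a price $t\ge\mu$, and $L\ge0$. Suppose that whenever a bid by $r$ leads to a price above $t$, the users in later rounds receive at most $L$ in total. Then*
$$Q_r\ge U_r(x)-tx\qquad\text{for }0\le x\le1-\rho(t)y_r-L .$$

*Proof.* Let $x>0$, and let user $r$ bid $xt^{1/\alpha}$. If the price exceeded $t$, the rates would sum to less than $x+\rho(t)y_r+L\le1$. So the price is at most $t$, and his rate is at least $x$. If $\alpha=1$, he pays $tx$ and we are done. Otherwise he can obtain exactly $x$ at a price of at most $t$. This follows from Step 1 of the preceding proof, or from continuity if he bids in the last round. □

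To apply this lemma, let $D_r(t)$ be the length of the interval $\{x\in[0,1]:U_r'(x)>t\}$. This demand function is nonincreasing and right continuous. We split it into the part that is met and the excess:
$$M_r(t)=\min\{d_r,D_r(t)\},\qquad E_r(t)=(D_r(t)-d_r)^+ .$$
For a simple schedule, Lemma 3 allows us to take $L$ to be the sum of $D_s(t)$ over later rounds. Thus
$$Q_r\ge U_r(x)-tx\qquad\text{for }0\le x\le d_r+A_r(t), \tag{2}$$
where
$$A_r(t)=(1-\rho(t))y_r+\sum_{s\text{ in later rounds}}\big(d_s-D_s(t)\big). \tag{3}$$

## 3 Price of Anarchy of the Two Round Game

We first bound the loss, and then show that no price rule has a better bound.

**Theorem 5** *Assume that there are two rounds and $P=P_\alpha$, where $0<\alpha\le1$. Then every equilibrium satisfies $W\ge(1-1/e)W^S$.*

*Proof.* When the price rises to $t$, a user whose bid is fixed is only guaranteed to give up the fraction $\theta(t)$ of his rate. The same factor appears in the cost of raising the price, and the two cancel.

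*Step 1: If $t>\mu$ and $0\le\delta\le\sum_{s\ne r}(d_s-D_s(t))^+$, then*
$$U_r(d_r+\delta)-U_r(d_r)\le t(d_r+\delta). \tag{4}$$
At a price above $t$, a user $s$ in the second round receives at most $f_s(\mu)=d_s$, and also at most $D_s(t)$. So we may take $L$ in Lemma 4 to be the sum of $M_s(t)$ over later rounds. With $\theta=\theta(t)$, the lemma then applies to $x=d_r+\theta\delta$. Using concavity and $t-\mu=\theta t$, we obtain
$$\theta\big(U_r(d_r+\delta)-U_r(d_r)\big)\le U_r(d_r+\theta\delta)-U_r(d_r)\le\theta t(d_r+\delta).$$

*Step 2: Summing the losses.* Let $G$ be the set of users with $\delta_r=d_r^S-d_r>0$. For $r\in G$, put $v_r=(U_r(d_r^S)-U_r(d_r))/\delta_r$. Let $N(t)$ be the total length of the sets $\{x\in(d_s^S,d_s]:U_s'(x)\le t\}$ for $s\notin G$. Then $N(t)\le\sum_{r\in G}\delta_r$, and $N(t)=0$ for $t<\mu$ by Lemma 3.

In moving to $\boldsymbol d^S$, the users outside $G$ lose $\int_0^\infty(\sum_{r\in G}\delta_r-N(t))\,dt$. Hence
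$$W^S-W=\int_0^\infty\Big(N(t)-\sum_{r\in G:\,v_r\le t}\delta_r\Big)dt\le\sum_{r\in G}\int_0^{v_r}\min\{N(t),\delta_r\}\,dt .$$
For $\mu<t<v_r$, apply (4) with $\delta=\min\{N(t),\delta_r\}$. Its left side is at least $v_r\delta$, so $\delta\le td_r/(v_r-t)$. The term for user $r$ therefore vanishes if $d_r=0$. Otherwise it is at most
$$\int_0^{v_r}\min\Big\{\frac{td_r}{v_r-t},\delta_r\Big\}dt=v_rd_r\ln\frac{d_r^S}{d_r}\le\frac{v_rd_r^S}{e}\le\frac{U_r(d_r^S)}{e}.$$
Summing over $r$ completes the proof. □

**Theorem 6** *Let $P$ be any price rule and let $\epsilon>0$. There is an instance, consisting of a leader and $n$ followers, for which the following hold.*

1. *If the leader bids first and the followers then bid simultaneously, every equilibrium has efficiency at most $1-1/e+\epsilon$.*
2. *If $P$ is a power rule, the same bound holds when the followers bid one at a time after the leader, in a suitable order. In this case both games have an equilibrium.*

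*Proof.* We choose the followers so that the leader gains nothing by buying more than about $1/e$ of the link.

Let $c=1/e$, choose $0<\gamma<\min\{c,\epsilon/2\}$, and put $\zeta=\gamma/10$ and $a=(1-c)/n$. By uniform continuity, we may take $n$ so large that $a<\zeta/14$ and
$$\omega:=\max_{0\le s\le P^{-1}(1)}\Big[P\Big(\frac{s}{1-a}\Big)-P(s)\Big]<\frac{\zeta^2}{2}.$$
Let $\kappa_i=3^{-i}\zeta a$ and $\eta=\kappa_n$. The leader has utility $U(d)=d$. Follower $i\in\{1,\dots,n\}$ has marginal utility
$$v_i=\gamma+1-\frac{c}{c+ia}$$
on $[0,a-\eta]$, and marginal utility $\eta$ on $[a,1]$, with linear interpolation in between. In part 2, the followers bid in order of increasing $i$. Existence for power rules was shown in Section 2.2. Fix an equilibrium, and let $x$ be the leader's rate.

*Step 1: The leader's payoff is at least $c(1-\eta)$.* Let him bid $cP^{-1}(\eta)$. A follower with a positive rate has marginal utility at least equal to the price. In part 1 this holds because he could obtain any smaller rate at a lower price, and in part 2 it is Lemma 3. At a price above $\eta$, each follower would therefore receive less than $a$ and the leader less than $c$, which is impossible. So the price is at most $\eta$, and the leader receives at least $c$. Hence
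$$x(1-\mu)\ge c(1-\eta). \tag{5}$$
In particular, $x\ge1/3$ and $\mu<1$.

*Step 2: Every follower with $v_i\ge\mu+\zeta$ receives at least $(1-\zeta)a$.* In part 1, a follower who violates this claim can add $\zeta a/2$ to his rate while his marginal utility remains $v_i$. This multiplies the total bid by at most $1/(1-a)$, so the price rises by at most $\omega$. He gains at least $a\zeta^2/2-a\omega>0$, a contradiction.

In part 2 we prove the stronger bound $d_i\ge a-2\kappa_i$. Let $i$ be the last follower with $v_i\ge\mu+\zeta$ who violates it. Set $t=(\mu+\eta)/(1-6\kappa_i)$, so that
$$t\ge\eta,\qquad\theta(t)\ge6\kappa_i,\qquad t-\mu\le14\kappa_i.$$
Each later follower $s$ has $v_s>v_i$, and so $D_s(t)-d_s\le2\kappa_s$. Since $y_i\ge x\ge1/3$, equation (3) gives
$$A_i(t)\ge2\kappa_i-\sum_{s>i}2\kappa_s\ge\kappa_i.$$
Applying (2) to the rate $d_i+\kappa_i\le a-\eta$ yields
$$\zeta\kappa_i\le(v_i-\mu)\kappa_i\le(t-\mu)(d_i+\kappa_i)\le14\kappa_ia .$$
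This contradicts $a<\zeta/14$.

*Step 3: The leader receives at most $c+\zeta$.* Let $k$ be the number of followers with $v_i<\mu+\zeta$, and put $z=c+ka$. By Step 2, $x\le z+\zeta$. If $k\ge1$, then $\mu>v_k-\zeta$, and
$$x(1-\mu)\le(z+\zeta)\Big(\frac cz-9\zeta\Big)\le c+\zeta-9c\zeta<c(1-\eta).$$
This contradicts (5), so $k=0$.

*Step 4: Completing the proof.* The followers' aggregate utility is at most
$$\eta+a\sum_iv_i\le\eta+\gamma+a+\int_c^1\Big(1-\frac cz\Big)dz=\eta+\gamma+a+1-2c .$$
Adding the leader's utility gives $W\le1-c+2\gamma$. Giving the whole link to the leader shows that $W^S\ge1$. □

With two rounds, then, every power rule has worst case efficiency exactly $1-1/e$, although its efficiency under simultaneous bids can be arbitrarily close to 1. In particular, proportional allocation is optimal among all price rules in this setting. Theorem 6 does not cover mechanisms that charge different users different unit prices, such as those in [3, 13].

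## 4 Many Rounds

With more rounds, capacity that is released by a price increase may be taken by a later user, and never reach the user who raised the price. In (3) this appears as a negative term $d_s-D_s(t)$. We control this effect by working backward through the users.

### 4.1 Linear Utilities

**Theorem 7** *Assume that $P=P_1$ and $U_r(d)=a_rd$ for every $r$. Then under any schedule, every equilibrium satisfies $W\ge\frac34W^S$.*

*Proof.* Payoffs are nonnegative in every subgame for the users who bid in it, so none of them buys at a price above his slope. If $t$ is at least $\mu$ and at least every slope in the rounds after that of $r$, Lemma 4 with $L=0$ gives
$$(a_r-\mu)d_r\ge(a_r-t)(1-y_r\mu/t). \tag{6}$$

Put $t_0=\mu$, and scan the rounds from last to first. Whenever the largest slope in a round exceeds the current value $t_{i-1}$, call it $t_i$, and choose a user $r_i$ in that round with this slope. The final value is $t_m=\max_ra_r=W^S$. Write $x_i=d_{r_i}$, $Y_i=y_{r_i}$, and $Y_0=1$. Then $x_i+Y_i\le Y_{i-1}\le1$.

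For $t_{i-1}<t<t_i$, inequality (6) implies
$$(t_i-\mu)x_i\ge(t_i-t)\big(x_i+Y_i(1-\mu/t)\big).$$
After rearranging and cancelling $t-\mu$, this becomes $t_iY_i\le t(x_i+Y_i)$. Letting $t\downarrow t_{i-1}$ gives $t_iY_i\le t_{i-1}Y_{i-1}$, and hence $Y_i\le\mu/t_i$.

Now apply (6) with $t=t_{i-1}$ and sum over $i$:
$$W\ge\mu+\sum_{i=1}^m(t_i-t_{i-1})\Big(1-\frac{\mu^2}{t_it_{i-1}}\Big)=t_m-\mu+\frac{\mu^2}{t_m}\ge\frac34t_m .\qquad\square$$

By Theorem 1, the constant is already tight for one round. Comparing with Theorem 6, we see that linear utilities are no longer the worst case once a user can bid first.

### 4.2 Concave Utilities

Fix a simple schedule and a power rule. We write $D_{>r}=\sum_{s>r}D_s$, and similarly for other sums, with $D=\sum_sD_s$. We will use four facts.

First, since $U_r(x)=\int_0^\infty\min\{x,D_r(\tau)\}\,d\tau$, we have
$$W^S\le\int_0^\infty\min\{1,D(\tau)\}\,d\tau,\qquad Q_r=\int_\mu^\infty M_r(\tau)\,d\tau, \tag{7}$$
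where the equality uses Lemma 3. Next, (3) gives
$$d_r+A_r(t)\ge1-\rho(t)-D_{>r}(t). \tag{8}$$
In (3), each user $s<r$ contributes at least $\theta d_s$, and each user $s>r$ contributes at least $\theta(d_s-M_s)-E_s$. Thus
$$A_r(t)\ge\theta(t)\big(1-d_r-M_{>r}(t)\big)-E_{>r}(t). \tag{9}$$
Finally, taking $x=d_r+\min\{\delta,E_r(t)\}$ in (2) gives
$$\int_t^\infty\min\{\delta,E_r(\tau)\}\,d\tau\le(t-\mu)d_r\qquad\text{for }0\le\delta\le A_r(t). \tag{10}$$

**Theorem 8** *Assume that the schedule is simple and $P=P_\alpha$, where $0<\alpha\le1$. Then every equilibrium satisfies $W\ge\frac12(1-e^{-2})W^S$.*

*Proof.* We show that each user's payoff covers his contribution to a truncated aggregate demand. For $\tau>\mu$, define the nonincreasing function $\hat D_r=M_r+E_r/\theta\ge D_r$, and let
$$\Delta_r=\min\{\tfrac12,\hat D_{\ge r}\}-\min\{\tfrac12,\hat D_{>r}\}.$$

*Step 1: For every $r$, $Q_r\ge\int_\mu^\infty\theta\Delta_r\,d\tau$.* Let $v=U_r'(d_r)$ and $t=\inf\{\tau>\mu:\hat D_{>r}(\tau)\le1/2\}$. Below $t$ we have $\Delta_r=0$. Above $v$ we have $E_r=0$, so $\theta\Delta_r\le M_r$. If $v\le t$, the claim follows from (7).

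Suppose that $v>t$, and put $a=(1/2-d_r)^+$. If $a>0$, then (9) gives $A_r(t')\ge\theta(t')a$ for every $t'>t$. Apply (10) at $t'$, divide by $\theta(t')$, and use the fact that $\theta$ is increasing. Letting $t'\downarrow t$, we obtain
$$\int_t^\infty\min\{a,E_r/\theta\}\,d\tau\le td_r .$$
This also holds if $a=0$. Since $\Delta_r\le d_r+\min\{a,E_r/\theta\}$, it follows that $\int_t^v\Delta_r\,d\tau\le vd_r$. Hence
$$\int_t^v\theta\Delta_r\,d\tau\le\theta(v)vd_r=(v-\mu)d_r=\int_\mu^vM_r\,d\tau .$$
Adding the integral above $v$ proves the claim.

*Step 2: Summing over users.* Set $\theta=0$ on $[0,\mu]$ and $\kappa=1-e^{-2}$. Then $\theta(\tau)\ge\kappa$ exactly when $\tau\ge e^2\mu$, and $\int_0^{e^2\mu}(\kappa-\theta)\,d\tau=2\mu$. By Step 1 and (7),
$$W\ge\mu+\frac12\int_0^\infty\theta\min\{1,D\}\,d\tau\ge\mu+\frac12\big(\kappa W^S-2\mu\big)=\frac\kappa2W^S .\qquad\square$$

For small exponents, the gap between Theorems 6 and 8 can be closed.

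**Theorem 9** *For every $\epsilon>0$ there exists $\alpha_0>0$ with the following property. If $P=P_\alpha$ with $\alpha\le\alpha_0$, then for any number of users and any simple schedule, every equilibrium satisfies $W\ge(1-1/e-\epsilon)W^S$.*

*Proof.* We find a user $k$ such that the users after him can buy all they want at a price near $\mu$, while the users before him hold very little capacity. Only user $k$ can then cause a substantial loss.

By scaling utilities and bids, assume that $W^S=1$, so that $\mu\le1$. Fix $0<b\le1/8$, and put
$$g=b^2,\qquad t_0=\mu g^{-\alpha},\qquad t_1=\mu+(t_0-\mu)e^{2/g}.$$
Then $\rho(t)\le g$ for $t\ge t_0$. Moreover $t_1-\mu\le(g^{-\alpha}-1)e^{2/g}$, which is at most $b$ for all sufficiently small $\alpha$, independently of the instance. Fix such an $\alpha$. Let $k$ be the largest index with $D_{\ge k}(t_1)>1-g$, or let $k=1$ if there is none.

*Step 1: We have $\sum_{r<k}d_r\le3g$.* Suppose not. Then $E_{\ge k}(\tau)>2g$ for $\tau\le t_1$. By (8), we also have $A_r(t)\ge2g-E_{>r}(t)$ for $r\ge k$ and $t\ge t_0$.

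Fix $r\ge k$, and let $t$ be the least $\tau\ge t_0$ with $E_{>r}(\tau)\le g$. The function $\min\{g,E_{\ge r}\}-\min\{g,E_{>r}\}$ vanishes on $[t_0,t)$ and is at most $\min\{g,E_r\}$. Since $A_r(t)\ge g$, inequality (10) gives
$$\int_{t_0}^\infty\frac{\min\{g,E_{\ge r}(\tau)\}-\min\{g,E_{>r}(\tau)\}}{\tau-\mu}\,d\tau\le d_r .$$
Summing over $r\ge k$ yields $2=g\ln\frac{t_1-\mu}{t_0-\mu}\le1$, a contradiction.

For the remaining steps, define
$$x_r(\tau)=\min\{D_r(\tau),(1-b-D_{>r}(\tau))^+\},\qquad I_r=\int_{t_1}^\infty x_r(\tau)\,d\tau .$$
Since $\sum_rx_r=\min\{1-b,D\}$, equation (7) gives $\sum_rI_r\ge1-b-t_1$.

*Step 2: If $r>k$, then $I_r\le Q_r$.* By (8) and the choice of $k$, inequality (2) applies to the rate $D_r(t_1)$ at price $t_1$. Thus $Q_r\ge\int_{t_1}^\infty D_r\,d\tau\ge I_r$.

*Step 3: We have $I_k\le Q_k+1/e$.* Let $\bar x=\sup_{\tau\ge t_1}x_k(\tau)$, which we may assume is positive. Suppose that $\tau\ge t_1$ and $x_k(\tau)>y>0$. Then $\tau<U_k'(y)$, and (2) and (8) give $\tau\ge(U_k(y)-Q_k)/y$. Integrating over $y$ and using concavity,
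$$\begin{aligned}
I_k&\le\int_0^{\bar x}\Big[U_k'(y)-\Big(\frac{U_k(y)-Q_k}{y}\Big)^+\Big]dy\\
&\le U_k(\bar x)-\int_{\bar x/e}^{\bar x}\Big(\frac{U_k(\bar x)}{\bar x}-\frac{Q_k}{y}\Big)dy=Q_k+\frac{U_k(\bar x)}{e}.
\end{aligned}$$
The claim follows because $U_k(\bar x)\le W^S=1$.

*Step 4: If $r<k$, then $I_r\le Q_r+4d_r/b$.* Let $t$ be the least $\tau\ge t_1$ with $D_{>r}(\tau)\le1-b$. We have $t\le2$, because $t_1\le2$ and $W^S=1$ forces $D(2)\le1/2$. By (8) and Step 1, $A_r(t)\ge b-4g\ge b/2$.

The function $x_r$ vanishes on $[t_1,t)$ and is at most $M_r+E_r$. Since $E_r\le(2/b)\min\{b/2,E_r\}$, the claim follows from (7) and (10).

*Step 5: Completing the proof.* Adding the three bounds and using Step 1,
$$1-b-t_1\le\sum_rQ_r+\frac1e+12b .$$
Since $t_1\le\mu+b$, we obtain $W\ge1-1/e-14b$. It remains to take $b\le\epsilon/14$. □

Theorems 6 and 9 show that when users bid one at a time, the supremum of the worst case efficiency over all power rules is exactly $1-1/e$.

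## 5 General Networks

We now use the model of [2] with $J$ links, scaled to have unit capacity. User $r$ bids $w_{jr}\ge0$ on each link $j$ and pays the sum of his bids. The price of link $j$ is $\mu_j=\sum_rw_{jr}$. User $r$ receives $x_{jr}=w_{jr}/\mu_j$ there, and receives nothing if $w_{jr}=0$. His utility $V_r(\boldsymbol x_r)$ is concave, nondecreasing, and continuous, with $V_r(\boldsymbol 0)=0$. This includes concave utilities of the maximum flow over a set of paths.

There are two rounds, whose users we call leaders and followers. As before, $W^S$ is the largest feasible aggregate utility.

**Theorem 10** *Under these assumptions, every equilibrium satisfies $W\ge W^S/(4J+2)$. Furthermore, for every $J\ge2$ and $\epsilon>0$, there is an instance on a path of $J$ links, with fixed routes and utilities linear in the rate, in which an equilibrium exists and every equilibrium has efficiency at most $1/J+\epsilon$.*

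*Proof.* The first step proves the general bound, using a deviation like those in [10, 11]. The remaining steps analyze the example.

*Step 1: The general bound.* Suppose that, whatever a user bids, the other bids on each link $j$ total at most $B_j$. Given $\boldsymbol x\in[0,1]^J$ and $\delta>0$, the bids $x_j(B_j+\delta)$ secure at least $\boldsymbol x/2$. His equilibrium payoff is therefore at least $V_r(\boldsymbol x)/2-\sum_jx_jB_j$.

For a follower we may take $B_j=\mu_j$. Let $F$ be the optimal aggregate utility of the followers alone. Summing over an allocation that achieves $F$, and using $W=\sum_rQ_r+\sum_j\mu_j$, gives $F\le2W$.

After any first round, the followers have nonnegative payoffs, so their bids total at most $F$. For a leader we may thus take $B_j=\mu_j+F$. Summing over an optimal allocation for all users gives $W^S/2\le W+JF\le(2J+1)W$.

*The example.* Choose $n\ge2$, $\eta>0$, and $v$ so that
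$$0<v<\kappa:=1-\frac1n-J\eta,\qquad \frac1{Jv}\le\frac1J+\epsilon.$$
There are $n$ *long* followers, each with utility $\min_jx_j$. Each link $j$ has two *short* followers with utility $\eta x_j$, and one leader with utility $vx_j$. Any user may bid on any link. Giving each link to its leader shows that $W^S\ge Jv$.

*Step 2: The second round.* Let $X_j$ be the leaders' total bid on link $j$. In a Nash equilibrium of the second round, every follower faces positive opposing bids on every link. Indeed, a lone bidder would lower his bid, and a short follower would take a link on which nobody bids.

Against an opposing total $B>0$, a share $x$ of link $j$ costs $Bx/(1-x)$. This is strictly increasing and convex, with derivative $\mu_j/(1-x)$. So no follower buys capacity that he cannot use, and the first order conditions are necessary and sufficient. They state that each long follower receives $z/n$ on every link, and each short follower on link $j$ receives $s_j/2$, where
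$$\frac{X_j}{\mu_j}+s_j=1-z,\qquad s_j=2\Big(1-\frac{\mu_j}{\eta}\Big)^+,\qquad z=n\Big(1-\sum_j\mu_j\Big)^+ . \tag{11}$$
Conversely, every solution of (11) with positive prices is an equilibrium. Here each follower again faces positive opposing bids, because there are at least two followers of each type.

For $z\in[0,1)$, the first two equations determine $\mu_j$ as a continuous, nondecreasing function of $z$ and $X_j$. If $\boldsymbol X\ne\boldsymbol 0$, then $\sum_j\mu_j\to\infty$ as $z\to1$. In that case (11) has a unique solution, and $z<1$ is nonincreasing in each $X_j$.

If $\boldsymbol X=\boldsymbol 0$, then $z<1$ would force $\mu_j<\eta$ for all $j$, and so $z>n(1-J\eta)>1$, which is impossible. Thus $z=1$, and the prices $\mu_j=(1-1/n)/J$ give a solution.

In all cases, (11) implies
$$\sum_jX_j=(1-z)\sum_j\mu_j-\sum_j\mu_js_j,\qquad \sum_j\mu_j\ge1-\frac zn, \tag{12}$$
with equality in the second relation when $z>0$.

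*Step 3: There is an equilibrium with $\boldsymbol X=\boldsymbol 0$.* Since $\mu_js_j\le\eta(1-z)$, equation (12) gives $\sum_jX_j\ge\kappa(1-z)$. A leader who deviates alone pays at least this amount, and obtains utility at most $v(1-z)$. So no deviation is profitable.

*Step 4: There is no equilibrium with $\boldsymbol X\ne\boldsymbol 0$.* By (12), some link $j$ has $\mu_j>\eta$, and hence $X_j=(1-z)\mu_j>0$. Choose a leader who bids on link $j$, taking one other than leader $j$ if possible. Let him lower that bid by a small $h>0$, and mark the new quantities with bars.

We have $\Delta:=\bar z-z\ge0$, and $\bar\mu_i\ge\mu_i$ for $i\ne j$. Also $\bar\mu_j\ge(X_j-h)/(1-z)>\eta$ for small $h$. On each link, neither the leaders' total share nor $s_i$ increases, and their two decreases sum to $\Delta$.

If the deviator's own link is $j$, he is the only leader bidding there. Otherwise he holds a fixed fraction of the leaders' share of his own link. In either case, his utility falls by at most $v\Delta$.

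If $\Delta=0$, the deviation is profitable. If $\Delta>0$, then $\bar z>0$, and $\mu_is_i-\bar\mu_i\bar s_i\le\eta\Delta$ for every $i$. So (12) gives
$$h\ge(1-z)\Big(1-\frac zn\Big)-(1-\bar z)\Big(1-\frac{\bar z}n\Big)-J\eta\Delta\ge\kappa\Delta>v\Delta ,$$
and the deviation is again profitable.

Every equilibrium therefore gives all capacity to the long followers. Thus $W=1$, while $W^S\ge Jv$. □

In this example, a leader who displaces long traffic frees capacity on every link but bears the cost himself, so no leader bids. The effect resembles the free rider problem among small bidders in package auctions [14]. By [2], the same users would achieve at least 3/4 of the optimum if they bid simultaneously. Already for $J=2$, the efficiency falls below the single link bound of Theorem 5.

## 6 Conclusion

The 3/4 guarantee, and its improvement through other uniform price rules, both depend on simultaneous bidding. With two rounds on a single link, the best guarantee that any price rule can offer is $1-1/e$, and proportional allocation already attains it. On networks, proportional allocation with two rounds offers no constant guarantee. A manager who wants the bounds of [2, 4] thus has a reason to keep early bids, and the prices they produce, hidden from later users.

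We have not determined the exact constant for proportional allocation when concave users bid one at a time. Theorems 6 and 8 place it between $(1-e^{-2})/2$ and $1-1/e$. We also do not know whether a constant bound holds for concave utilities on a single link under schedules that are not simple, since the proof of Lemma 3 does not apply to them.
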